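\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bt}{\pmb{\theta}}
\newcommand{\by}{\pmb{y}}
\newcommand{\one}{\pmb{1}}

\title{Reachable Velocity Directions of Multi-Agent Systems With Heterogeneous Gains of Either Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the directions at which $N$ planar agents can be synchronized by a Kuramoto-type steering law with constant heterogeneous gains. For attractive gains and initial headings in an open half circle, Jain and Ghose showed that these directions form the open arc spanned by the headings. We go beyond both restrictions. Under all-to-all communication, every direction is reachable from every non-equilibrium initial state when one gain is allowed the opposite sign. From such states, attractive gains alone reach all directions interior to the conic hull of the initial velocities, with at most four exceptions. On any connected undirected graph, we give closed-form gains that reach every direction from any unsynchronized state in an open half circle. On graphs whose unsynchronized equilibria are all strict saddles, each direction is reachable from almost every initial state by tuning the gain of one agent, while the others keep a common gain.
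\end{abstract}

\section{Introduction}
A group of vehicles is synchronized when all its members travel in one direction. Whether a distributed controller produces such a formation is a much studied question. For a mission, it also matters which direction the group ends up with. This paper is about the extent to which that direction can be assigned through the controller gains alone.

Steering laws based on the Kuramoto model were developed, with identical gains, by Sepulchre, Paley and Leonard \cite{SPL}. Jain and Ghose \cite{JG} gave each agent its own gain $K_k$, where $K_k<0$ means attraction. Their main result \cite[Theorems 3.1 and 3.2]{JG} assumes that all gains are negative and that the initial headings $\theta_{k0}$ lie in an interval shorter than $\pi$. The final direction is then
\begin{equation}\label{JGformula}
\theta_c=\Big(\sum_{k=1}^N\frac{\theta_{k0}}{K_k}\Big)\Big/\Big(\sum_{k=1}^N\frac1{K_k}\Big),
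\end{equation}
and the reachable directions are those strictly between the extreme headings. For two agents, they showed that gains of mixed sign reach the whole circle. For $N>2$, they gave a simulation with mixed signs and left the condition on the gains open \cite[Remark 4.1]{JG}.

There are two reasons to go further. A group may have to travel in a direction outside the arc of its initial headings, and the initial headings need not fit in a half circle. Both cases meet the same obstacle. The order argument behind \eqref{JGformula} fails, and agents can make full turns relative to each other. The final direction then jumps as the gains vary, so one cannot just solve \eqref{JGformula} for the gains.

We obtain the following results, for any $N\ge2$ and with gains that make the synchronized formation asymptotically stable.
\begin{itemize}
\item On any connected graph, every direction is reachable from any unsynchronized state in an open half circle, with explicit gains (Theorem~\ref{thm:half}). Under the initial conditions of \cite{JG}, the arc thus becomes the whole circle.
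\item If all unsynchronized equilibria of the graph are strict saddles, one agent can steer the group to any prescribed direction from almost every initial state (Theorem~\ref{thm:single}).
\item Under all-to-all communication, every direction is reachable if and only if the initial state is not an equilibrium (Theorem~\ref{thm:all}). For these states, we also determine the set reachable with negative gains, up to at most four directions (Theorem~\ref{thm:neg}).
\end{itemize}

Apart from \cite{JG}, the closest work is that of Sinha and Ghose \cite{SG}, who placed the rendezvous point of linear cyclic pursuit by heterogeneous gains. Our stability condition, which permits one gain of reversed sign, is the counterpart of theirs. Jain and Ghose \cite{JG2} treated reachable directions in balanced formations, mainly for two and three agents. Oscillators with gains of both signs were studied as conformists and contrarians in \cite{HS,BKB}, with emphasis on the resulting collective states. For identical gains, almost global synchronization is known on dense graphs \cite{KST,OK}, and on good expanders and random graphs \cite{ABK}. These results concern convergence, not the assignment of the limit. Our proofs use the conserved quantity of \cite{JG}, the avoidance of unstable equilibria \cite{Lee}, and a method of D'Acunto and Kurdyka \cite{DK} for bounding the length of gradient trajectories.

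Section II presents the model and identifies the stabilizing gains. Section III deals with reachable directions on general graphs, and Section IV with all-to-all communication. Section V accounts for input bounds, and Section VI concludes.

\section{System Description and Problem Formulation}
\subsection{System Model}
There are $N\ge2$ agents with positions $r_k\in\mathbb C$ and headings $\theta_k$. They communicate over a fixed, undirected, connected graph $\mathcal G$ with edge set $\mathcal E$ and neighbor sets $\mathcal N_k$. As in \cite{JG},
\begin{equation}\label{model}
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=u_k=\omega_0-K_kf_k(\bt),\qquad
f_k(\bt)=\sum_{j\in\mathcal N_k}\sin(\theta_j-\theta_k),
\end{equation}
with constant gains $K_k\neq0$. The factor $1/N$ customary in the all-to-all case is absorbed into the gains. We take $\omega_0=0$ unless stated otherwise.

\subsection{Notations}
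Headings are continuous real-valued functions of time, with $\theta_{k0}=\theta_k(0)$. A \emph{direction} is an angle modulo $2\pi$, identified with a point of the unit circle $S^1$. The agents \emph{synchronize at} $\theta_c$ if $e^{i\theta_k(t)}\to e^{i\theta_c}$ for all $k$. The \emph{spread} of $\bt$ is $\max_k\theta_k-\min_k\theta_k$. We write $S=\{e^{i\theta_{k0}}:1\le k\le N\}$, and $Co(S)$ for the set of its nonnegative linear combinations. The vector of ones is $\one$, and $\|\cdot\|$ is the Euclidean or the induced norm. ``Almost every'' and ``null'' refer to Lebesgue measure.

\subsection{Background}
Let $y_k=\theta_k-\theta_1$, so that $y_1=0$, and put
\[
\by=(y_2,\dots,y_N)^T,\qquad V(\by)=\sum_{\{j,k\}\in\mathcal E}\big(1-\cos(y_j-y_k)\big).
\]
We have $\partial V/\partial y_k=-f_k$ for $k\ge2$, and $\sum_{k=1}^Nf_k=0$. Hence
\begin{equation}\label{reduced}
\dot{\by}=-M\nabla V(\by),\qquad M=-\operatorname{diag}(K_2,\dots,K_N)-K_1\one\one^T .
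\end{equation}
An \emph{equilibrium} is a state at which all $f_k$ vanish, so this notion does not depend on the gains. We use the following standard facts.

(F1) At an equilibrium with spread less than $\pi$, all headings are equal. Indeed, an agent with the largest heading has $f_k=0$ only if all its neighbors share that heading, and $\mathcal G$ is connected.

(F2) For a smooth complete vector field on $\mathbb R^n$, consider the equilibria at which the Jacobian has an eigenvalue with positive real part. They need not be isolated. The initial points whose solutions converge to one of them form a null set. This is \cite[Theorem 2]{Lee}, applied to the time-one map.

\begin{defn}
The graph has the \emph{strict saddle property} if $\nabla^2V$ has a negative eigenvalue at every critical point of $V$ outside $2\pi\mathbb Z^{N-1}$.
\end{defn}

This is the usual certificate of almost global synchronization with identical gains. It holds for trees, where the Hessian at a critical point is diagonal in the edge differences, with entries $\pm1$. It also holds for all graphs of minimum degree at least $\frac34(N-1)$ \cite{KST}, and with probability tending to one for Erd\H{o}s--R\'enyi graphs with edge probability at least $(1+\varepsilon)(\log N)/N$, where $\varepsilon>0$ is fixed \cite{ABK}.

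\begin{defn}
The gains are \emph{admissible} if either all of them are negative, or exactly one is positive and $\sum_{k=1}^N1/K_k>0$.
\end{defn}

For admissible gains, define the weights
\begin{equation}\label{weights}
\lambda_k=\frac{1/K_k}{\sum_j1/K_j},\qquad\text{so that}\quad\sum_k\lambda_k=1 .
\end{equation}
As observed in \cite{JG}, $\sum_k\lambda_k\theta_k$ is constant in time, because $\sum_kf_k=0$.

\begin{lem}\label{lem:pd}
The matrix $M$ is positive definite if and only if the gains are admissible.
\end{lem}
\begin{IEEEproof}
For $\pmb\xi=(\xi_2,\dots,\xi_N)^T$, put $\xi_1=-\one^T\pmb\xi$. Then $\pmb\xi^TM\pmb\xi=-\sum_{k=1}^NK_k\xi_k^2$. We must therefore decide when this form is positive definite on the hyperplane $\sum_{k=1}^N\xi_k=0$, which does not depend on the labeling. It is so if all gains are negative. It is not so if two gains are positive, as a vector supported on these two agents shows.

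Suppose that only $K_1$ is positive, and let $H=\sum_{k\ge2}1/|K_k|$. By the Cauchy--Schwarz inequality, the minimum of $\sum_{k\ge2}|K_k|\xi_k^2$ for given $\xi_1$ is $\xi_1^2/H$. So the form is positive definite exactly when $K_1H<1$, that is, when $\sum_k1/K_k>0$.
\end{IEEEproof}

The next lemma adapts the argument of \cite{DK}. What we need is a constant that does not depend on $M$.

\begin{lem}\label{lem:length}
There is a constant $C$, depending only on $\mathcal G$, such that for every positive definite $M$, every solution of \eqref{reduced} satisfies
\begin{equation}\label{length}
\int_0^\infty\big(\dot{\by}^TM^{-1}\dot{\by}\big)^{1/2}dt\le C\|M^{-1}\|^{1/2}.
\end{equation}
\end{lem}
\begin{IEEEproof}
We use two facts from \cite[Chapters 3, 6 and 7]{vdD}. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, for a semialgebraic family of functions on an interval, there is a number $\nu$ such that each member, after finitely many points are removed, consists of at most $\nu$ monotone $C^1$ pieces.

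Embed the torus of relative headings in $\mathbb R^{2(N-1)}$ by the coordinates $\cos y_k,\sin y_k$. This preserves lengths of curves, and makes $V$ and $\nabla V$ polynomial. Let $G_M=(\nabla V^TM\nabla V)^{1/2}$. For $v$ in the range of $V$, select a minimizer $\zeta_M(v)$ of $G_M$ on the compact set $\{V=v\}$, semialgebraically in $(M,v)$. Each coordinate of $\zeta_M$ takes values in $[-1,1]$, so
\[
\int\|\zeta_M'(v)\|\,dv\le4\nu(N-1)=:C,
\]
with $\nu$ independent of $M$. Differentiating $V(\zeta_M(v))=v$ gives, for all but finitely many $v$,
\[
1=\nabla V(\zeta_M(v))^T\zeta_M'(v)\le G_M(\zeta_M(v))\,\|M^{-1}\|^{1/2}\|\zeta_M'(v)\| .
\]
Along a nonconstant solution, $\dot V=-G_M^2<0$, and the integrand in \eqref{length} equals $G_M$. With $v=V(\by(t))$ as the variable, the integral becomes $\int dv/G_M(\by)$. Since $G_M(\by)\ge G_M(\zeta_M(v))$, the two displayed bounds give \eqref{length}.
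\end{IEEEproof}

\begin{thm}\label{thm:gains}
Consider \eqref{model} on a connected graph.
\begin{enumerate}
\item[(i)] For admissible gains, $V$ is nonincreasing, $\bt(t)$ always converges to an equilibrium, and the set of synchronized states is asymptotically stable. The pairs of admissible gains and initial headings that lead to synchronization form an open set, on which $\by(\infty)$ is locally constant.
\item[(ii)] For admissible gains on a graph with the strict saddle property, almost every initial state synchronizes.
\item[(iii)] For gains that are not admissible, the initial states that synchronize form a null set.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) By Lemma~\ref{lem:pd}, $\dot V=-\nabla V^TM\nabla V\le0$. By Lemma~\ref{lem:length}, $\by(t)$ converges. Since $\theta_1+\sum_k\lambda_ky_k$ is constant, $\bt(t)$ converges too, necessarily to an equilibrium.

At each point of $2\pi\mathbb Z^{N-1}$, the Hessian of $V$ is the graph Laplacian with its first row and column deleted. This matrix, $L_0$, is positive definite. So, for small $c>0$, the component of $\{V<c\}$ containing such a point is a small neighborhood with no other critical point in its closure. For all admissible gains, a solution that enters it stays in it and converges to that point. Entering it is an open condition on the gains and the initial headings.

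(ii) At an unsynchronized critical point, the Jacobian $-M\nabla^2V$ is similar to $-M^{1/2}(\nabla^2V)M^{1/2}$, which has a positive eigenvalue. Apply (i) and (F2).

(iii) Synchronization means that $\by(t)$ tends to a point of $2\pi\mathbb Z^{N-1}$. If $M$ has a negative eigenvalue, the Jacobian $-ML_0$ at these points is similar to $-L_0^{1/2}ML_0^{1/2}$, and (F2) applies. Otherwise $M\pmb\xi=0$ for some $\pmb\xi\ne0$. Then $\pmb\xi^T\by$ is conserved, so the initial states that synchronize lie in countably many hyperplanes.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:gains} supplies the condition left open in \cite[Remark 4.1]{JG}. For $N=2$, admissibility reduces to the inequality $K_1+K_2<0$ found there. For the gains $K_k=-k$, $2\le k\le6$, simulated there with $K_1=0.5$, it reads $K_1<20/29$.
\end{remark}

\subsection{Problem Description}
Given $\bt(0)$, let $\mathcal R$ be the set of directions at which the agents synchronize for some admissible gains. We call these directions \emph{reachable}. Let $\mathcal R_-\subset\mathcal R$ consist of those obtained with all gains negative. By Theorem~\ref{thm:gains}, no other gains can give synchronization that survives all small changes of the initial state. Our aim is to determine $\mathcal R$ and $\mathcal R_-$. As in \cite{JG}, the gains are chosen in advance and may depend on $\bt(0)$ and on the desired direction.

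\section{Synchronized Formation and Reachable Velocity Directions}
\subsection{Case 1: $\omega_0=0$}
We begin with the form that \eqref{JGformula} takes for arbitrary initial headings. For a solution that synchronizes, the integers $m_k=y_k(\infty)/2\pi$ count relative turns, and $m_1=0$.

\begin{thm}\label{thm:formula}
Let the gains be admissible. A solution that synchronizes does so at
\begin{equation}\label{formula}
\theta_c=\theta_1(\infty)=\sum_{k=1}^N\lambda_k(\theta_{k0}-2\pi m_k).
\end{equation}
If all $\lambda_k$ are integers, then \eqref{JGformula} holds modulo $2\pi$ for every such solution. Conversely, on a graph with the strict saddle property, the final direction extends to a continuous function of the initial headings on the whole torus only if all $\lambda_k$ are integers.
\end{thm}
\begin{IEEEproof}
Insert $\theta_k(\infty)=\theta_c+2\pi m_k$ into the conserved sum $\sum_k\lambda_k\theta_k$. This gives \eqref{formula}, and the second assertion follows.

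For the converse, let $F:\mathbb R^N\to S^1$ be continuous, $2\pi$-periodic in each variable, and equal to $e^{i\theta_c}$ at all initial states that synchronize. These states are dense, by Theorem~\ref{thm:gains}(ii). For those in a given ball, the $m_k$ are bounded, by Lemma~\ref{lem:length}. The continuous function $F(\bt)\exp(-i\sum_k\lambda_k\theta_k)$ thus takes finitely many values on a dense subset of each ball, and so is constant. Hence $\exp(i\sum_k\lambda_k\theta_k)$ is $2\pi$-periodic in each variable, and the $\lambda_k$ are integers.
\end{IEEEproof}

\begin{remark}
Negative gains have $0<\lambda_k<1$, so integer weights require a positive gain. For example, $K_1=1/N$ and $K_2=\dots=K_N=-1$ give the direction $N\theta_{10}-\sum_{k\ge2}\theta_{k0}$ whenever the agents synchronize.
\end{remark}

Next, we keep the initial conditions of \cite{JG} and enlarge the reachable arc to the circle. The gains below do not depend on the graph.

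\begin{thm}\label{thm:half}
Let $\mathcal G$ be connected, and let $\bt(0)$ have spread $D$ with $0<D<\pi$. Then $\mathcal R=S^1$.

More precisely, label the agents so that $\theta_{10}$ is the smallest heading, and set
\[
\epsilon=\frac{\pi-D}{8N^3},\quad K_2=-\epsilon,\quad K_k=-1\ \ (k\ge3),\quad
H=\sum_{k\ge2}\frac1{|K_k|},\quad B=\sum_{k\ge2}\frac{y_k(0)}{|K_k|}.
\]
For every $K_1\in(0,1/H)$, the agents synchronize at the direction \eqref{JGformula}. A desired direction $\theta_d$ is obtained with
\begin{equation}\label{design}
K_1=\frac{\Delta}{B+\Delta H},\qquad\text{where }\Delta\in(0,2\pi],\quad\Delta\equiv\theta_{10}-\theta_d\pmod{2\pi}.
\end{equation}
\end{thm}
\begin{IEEEproof}
The gains are admissible, and $K_1<\epsilon$. We show that $0\le y_k<h_k$ at all times, for constants $h_k<\pi$.

\emph{Construction of the bounds.} Let $g_1=g_2=0$, and let $g_3,\dots,g_N$ solve
\[
\sum_{l\in\mathcal N_k}(g_k-g_l)=1,\qquad k\ge3 .
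\]
The solution exists because $\mathcal G$ is connected. It is nonnegative, since its minimum cannot occur at any $k\ge3$. For an edge with $g_k>g_l$, sum the equations over $X=\{j:g_j\ge g_k\}$. The differences along the edges leaving $X$ are positive and add up to $|X|$. Hence $|g_k-g_l|\le N$ on every edge, and $g_k\le N^2$. Put
\[
\gamma=\frac{\pi-D}{4},\qquad\rho=\frac{\gamma}{N^2}=2N\epsilon,\qquad h_k=D+\gamma+\rho g_k .
\]
Then $D<h_k\le\pi-2\gamma$, and $|h_l-h_k|\le\rho N\le\gamma<\pi/4$ on every edge.

\emph{Lower bound.} Suppose that there is a first time $T$ at which the spread equals $\pi$ or some $y_k$ equals $h_k$. For $k\ge2$,
\begin{equation}\label{ydot}
\dot y_k=|K_k|f_k+K_1f_1 .
\end{equation}
Before $T$, we can write $\sin(y_l-y_k)=c_{kl}(t)(y_l-y_k)$ with continuous $c_{kl}>0$. Since $y_1=0$ and $K_1>0$, \eqref{ydot} is then a linear system for $\by$ with nonnegative off-diagonal coefficients. Such a system preserves nonnegativity, so $0\le y_l\le h_l$ on $[0,T]$ for all $l$. In particular, the spread at $T$ is less than $\pi$. Thus $y_k(T)=h_k$ and $\dot y_k(T)\ge0$ for some $k\ge2$.

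\emph{Upper bound for agent 2.} On $[0,T]$ we have $f_1\ge0$, and therefore
\[
\frac{d}{dt}\sum_{l\ge2}\frac{y_l}{|K_l|}=-(1-K_1H)f_1\le0 .
\]
It follows that $y_2\le\epsilon B\le D+\epsilon N\pi<D+\gamma=h_2$. So $k\ge3$.

\emph{Upper bound for the other agents.} At time $T$, each neighbor $l$ of $k$ satisfies $-\pi+2\gamma\le y_l-y_k\le h_l-h_k$. This implies $\sin(y_l-y_k)\le\sin(h_l-h_k)$. Indeed, if $y_l-y_k\ge-\pi/2$, the sine is increasing between the two arguments, and otherwise the left side is at most $-\sin2\gamma$. Using $\sin x\le x+|x|^3/6$, we obtain
\[
f_k\le-\rho+\frac{N(\rho N)^3}{6}=-\rho\Big(1-\frac{\gamma^2}{6}\Big)<-\frac\rho2 .
\]
Also, $K_1f_1\le\epsilon N=\rho/2$. By \eqref{ydot}, $\dot y_k(T)<0$, which is a contradiction.

The bounds therefore hold for all time. The limiting equilibrium has spread less than $\pi$, so $\by(\infty)=0$ by (F1). Now \eqref{formula} gives \eqref{JGformula}, which here reads
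\[
\theta_c=\theta_{10}-\frac{K_1B}{1-K_1H}.
\]
Since $B>0$, the gain \eqref{design} lies in $(0,1/H)$, and it yields $\theta_c=\theta_{10}-\Delta$.
\end{IEEEproof}

We now drop the restriction on the initial headings. Relative turns can no longer be excluded, but they do not affect the final direction when the weights are integers. The following proof works near such weights.

\begin{thm}\label{thm:single}
Let $\mathcal G$ have the strict saddle property. Let agent 1 be any agent, and fix $K_2=\dots=K_N=-1$.
\begin{enumerate}
\item[(i)] For almost every $\bt(0)$, almost every direction is reached with some $K_1\in(0,1/(N-1))$.
\item[(ii)] For every direction $\theta_d$, almost every $\bt(0)$ synchronizes at $\theta_d$ with some $K_1\in(0,1/(N-1))$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For $s\ge1$, take $K_1=s/(1+(N-1)s)$. These gains are admissible, and
\[
\lambda_1=1+(N-1)s,\qquad\lambda_k=-s\ \ (k\ge2),\qquad M^{-1}=I+s\one\one^T .
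\]
Thus $\|M^{-1}\|\le Ns$ and $\dot{\by}^TM^{-1}\dot{\by}\ge s(\one^T\dot{\by})^2$. The factors $\sqrt s$ cancel in Lemma~\ref{lem:length}, so
\begin{equation}\label{dbound}
d(s):=\one^T\big(\by(0)-\by(\infty)\big)\quad\text{satisfies}\quad|d(s)|\le C_1:=C\sqrt N\quad\text{for all }s\ge1 .
\end{equation}

(i) Let $B=\one^T\by(0)$, and let $\Sigma$ be the set of $s>1$ for which the agents synchronize. By Theorem~\ref{thm:gains} and Fubini's theorem, for almost every $\bt(0)$ the set $\Sigma$ has null complement in $(1,\infty)$ and $B/\pi$ is irrational. Fix such an initial state. For $s\in\Sigma$, \eqref{formula} and \eqref{dbound} give
\[
\theta_c(s)=\theta_{10}-s\,d(s),\qquad d(s)\in\mathcal D:=(B+2\pi\mathbb Z)\cap[-C_1,C_1].
\]
The set $\mathcal D$ is finite and does not contain $0$. Let $Q$ be its cardinality, and let $c=\min_{d\in\mathcal D}|d|$. The set $R\subset S^1$ of directions $\theta_c(s)$ is measurable, being a continuous image of the open set $\Sigma$.

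Let $J$ be any arc, of length $\ell<2\pi$. Since $B/\pi$ is irrational, there is an integer $n\ge1$ such that the direction $\theta_{10}-nB$ lies in the middle third of $J$. For $0<x<\ell/(3C_1)$ with $n+x\in\Sigma$,
\[
\theta_c(n+x)\equiv\theta_{10}-nB-x\,d(n+x)\pmod{2\pi},
\]
and this direction lies in $J$. The function $d(n+x)$ takes one of its $Q$ possible values on a set of such $x$ of measure at least $\ell/(3C_1Q)$. On that set, the direction is an injective affine function of $x$, with slope at least $c$ in absolute value. Hence $R\cap J$ has measure at least $c\ell/(3C_1Q)$.

So $R$ occupies a fixed positive fraction of every arc. Its complement has no density point, and is null by Lebesgue's density theorem.

(ii) Consider the set of pairs $(\bt(0),\theta_d)$ in $(S^1)^N\times S^1$ such that $\theta_d$ is reached for some $s>1$. It is measurable, again as a continuous image of an open set. By the proof of (i), its complement is null. So the section of the complement at $\theta_d$ is null for almost every $\theta_d$. A common rotation of all angles commutes with the dynamics and maps any section onto any other. Hence every section is null.
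\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:single} fails without a hypothesis on the graph. Suppose that $V$ has an unsynchronized strict local minimum, as it does at $\theta_k=2\pi k/N$ on a ring with $N\ge5$. A small component of a sublevel set around this point is forward invariant for all admissible gains. Hence $\mathcal R$ is empty for an open set of initial states.
\end{remark}

\subsection{Case 2: $\omega_0\ne0$}
The variables $\theta_k-\omega_0t$ satisfy the heading equations with $\omega_0=0$. The results of this section and the next therefore carry over, with $\theta_c$ the common limit of $\theta_k(t)-\omega_0t$ modulo $2\pi$.

\section{The Special Case of All-to-All Communication}
For the complete graph, we can treat every initial state. Let $P=\sum_ke^{i\theta_k}$. Then
\[
V=\tfrac12(N^2-|P|^2),\qquad f_k=\operatorname{Im}\big(e^{-i\theta_k}P\big).
\]
Two complex numbers are called \emph{parallel} if they are linearly dependent over $\mathbb R$. At an equilibrium, either $P=0$ or all velocities lie on one line. An unsynchronized equilibrium thus has $|P|\le N-2$, as does any state with two opposite velocities.

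Write $z_k=e^{i\theta_{k0}}$ and $P_0=P(0)$. Call agent $k$ \emph{active} if $f_k(\bt(0))\ne0$, that is, if $z_k$ is not parallel to $P_0$. Since $\sum_kf_k=0$, a non-equilibrium state has at least two active agents. Call a pair of agents \emph{usable} if their initial velocities are not parallel and some third agent is active.

The plan is to make a usable pair slow and let the other agents align with it first. In the next lemma only, we allow gains equal to zero.

\begin{lem}\label{lem:align}
If agents 1 and 2 form a usable pair, there are $K_3,\dots,K_N<0$ such that the solution with $K_1=K_2=0$ satisfies $|P(t)|\to N-2+|z_1+z_2|$.
\end{lem}
\begin{IEEEproof}
We first order the agents $3,\dots,N$ so that no $z_k$, $k\ge3$, is a negative multiple of the partial sum $q_{k-1}=z_1+\dots+z_{k-1}$. As $q_2\neq0$, all these partial sums are then nonzero.

If $q_2$ is parallel to $P_0$, append an active agent first. In either case, the current sum is now not parallel to $P_0$. Next, append all remaining inactive agents. The sum stays nonparallel to $P_0$, so these steps are allowed. Only active agents are left. If, at some stage, all their velocities were negative multiples of the current sum, they would be parallel to the total $P_0$, which is impossible. So one of them can always be appended. For the resulting order,
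\begin{equation}\label{triangle}
|q_k|>\big||q_{k-1}|-1\big|,\qquad 3\le k\le N .
\end{equation}

We prove the following by downward induction on $k=N,\dots,2$: there are $K_{k+1},\dots,K_N<0$ such that, with $K_1=\dots=K_k=0$, we have $|P(t)|\to N-k+|q_k|$. This is trivial for $k=N$. Assume it for some $k\ge3$. By \eqref{triangle}, at some finite time
\begin{equation}\label{above}
|P|>N-k+\big||q_{k-1}|-1\big| .
\end{equation}
By continuous dependence, this stays true when $K_k=0$ is replaced by a negative gain of small magnitude. For the new gains, $\dot V=\sum_jK_jf_j^2\le0$, so $|P|$ is nondecreasing. By LaSalle's principle on the torus, every limit point satisfies \eqref{above} and $f_k=\dots=f_N=0$.

At such a point, the velocities of agents $k,\dots,N$ are parallel to $P\neq0$, and hence so is $q_{k-1}$. If $b$ of these velocities are opposite to $P$, then
\[
|P|=N-k+1-2b\pm|q_{k-1}| .
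\]
The minus sign contradicts \eqref{above}, and so does $b\ge1$. Therefore $|P(t)|\to N-k+1+|q_{k-1}|$, which completes the induction.
\end{IEEEproof}

\begin{lem}\label{lem:slow}
Let $\delta=\theta_{20}-\theta_{10}$ satisfy $0<|\delta|<\pi$. Fix $K_3,\dots,K_N<0$ and a compact interval $J\subset\mathbb R\setminus\{0,1\}$, and set
\begin{equation}\label{slow}
K_1=-\epsilon\tau,\qquad K_2=-\epsilon(1-\tau),\qquad\tau\in J .
\end{equation}
Suppose that there are $\epsilon_0,C_2>0$ such that, for all $\epsilon\in(0,\epsilon_0)$ and $\tau\in J$, at some time $T=T(\epsilon,\tau)$,
\begin{equation}\label{capture}
|P(T)|>N-2,\qquad|y_2(T)|<\pi,\qquad\|\by(T)\|\le C_2 .
\end{equation}
Then, for every interior point $\tau^*$ of $J$, the direction $\theta_{10}+\tau^*\delta$ belongs to $\mathcal R$. It belongs to $\mathcal R_-$ if $J\subset(0,1)$.
\end{lem}
\begin{IEEEproof}
Uniformly on $J$, we have $\sum_k1/K_k=-1/(\epsilon\tau(1-\tau))+O(1)$. If $0<\tau<1$, all gains are negative. Otherwise exactly one is positive, and the sum is positive for small $\epsilon$. So the gains are admissible, and
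\[
\lambda_1=1-\tau+O(\epsilon),\qquad\lambda_2=\tau+O(\epsilon),\qquad\lambda_k=O(\epsilon)\ \ (k\ge3).
\]
Since $|P|$ is nondecreasing, \eqref{capture} forces the limiting equilibrium to be synchronized. It also prevents any $y_k$ from reaching an odd multiple of $\pi$ after time $T$. Thus $m_2=0$, and all $m_k$ are bounded independently of $\epsilon$ and $\tau$. By \eqref{formula},
\[
\theta_c=\theta_{10}+\tau\delta+O(\epsilon)\quad\text{uniformly on }J .
\]
For fixed small $\epsilon$, the real number $\theta_c$ is continuous in $\tau$, by Theorem~\ref{thm:gains}(i). Its values at the ends of $J$ lie on opposite sides of $\theta_{10}+\tau^*\delta$, so it takes this value exactly.
\end{IEEEproof}

\begin{cor}\label{cor:pair}
If there is a usable pair, then $\mathcal R=S^1$. Moreover, $\mathcal R_-$ contains the shorter open arc between the initial directions of each usable pair.
\end{cor}
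\begin{IEEEproof}
Label the pair $1,2$, and represent its headings so that $0<|\delta|<\pi$. Take $K_3,\dots,K_N$ from Lemma~\ref{lem:align}. For $\epsilon=0$, there is a time $T$ with $|P(T)|>N-2$ and $y_2(T)=\delta$. By continuous dependence, \eqref{capture} holds at this time for small $\epsilon$, uniformly on any compact $J$. Apply Lemma~\ref{lem:slow} with $J=[2,\,2+3\pi/|\delta|]$ for the first assertion, and with all compact intervals $J\subset(0,1)$ for the second.
\end{IEEEproof}

\begin{thm}\label{thm:all}
Under all-to-all communication, $\mathcal R=S^1$ if and only if $\bt(0)$ is not an equilibrium.
\end{thm}
\begin{IEEEproof}
At an equilibrium, the headings never change, so $\mathcal R$ has at most one element. Suppose that $\bt(0)$ is not an equilibrium. For $N=2$, Theorem~\ref{thm:half} applies. For $N\ge3$, it suffices to find a usable pair. If some agent is inactive, pair it with an active one. Their velocities are not parallel, and a second active agent remains. If all agents are active, any pair with nonparallel velocities is usable. Such a pair exists, as otherwise all $f_k$ would vanish.
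\end{IEEEproof}

We now return to the negative gains of \cite{JG}, with no assumption that the cone $Co(S)$ is acute.

\begin{thm}\label{thm:neg}
Assume all-to-all communication, and let $\bt(0)$ not be an equilibrium.
\begin{enumerate}
\item[(i)] If $Co(S)\ne\mathbb C$, then $\mathcal R_-$ is exactly the set of directions interior to $Co(S)$.
\item[(ii)] If $Co(S)=\mathbb C$, then $\mathcal R_-$ contains all but at most four directions. If, in addition, every open half circle contains at least two distinct points of $S$, then $\mathcal R_-=S^1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(i) After a rotation, the headings can be represented with minimum $0$ and maximum $D$, where $0<D\le\pi$. The case $D<\pi$ is that of \cite{JG}. If $D=\pi$, some heading lies in $(0,\pi)$, so $\operatorname{Im}P_0>0$. The agents at $0$ and $\pi$ then move strictly inward, and the spread at once falls below $\pi$.

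Once the spread is below $\pi$, the largest heading cannot increase and the smallest cannot decrease. By (F1), all $m_k$ vanish, and \eqref{JGformula} holds. Negative gains produce all positive weights with sum one, so $\mathcal R_-=(0,D)$.

(ii) The points of $S$ divide the circle into at least three gaps, each shorter than $\pi$. We distinguish two cases.

\emph{Case 1: Every pair with nonparallel velocities is usable.} By Corollary~\ref{cor:pair}, $\mathcal R_-$ contains every open gap. It also contains every point of $S$ whose two adjacent gaps have total length less than $\pi$. These totals add up to $4\pi$ over $S$, so at most four points remain. A total of $\pi$ or more gives an open half circle with just one point of $S$. So no point remains under the additional hypothesis.

\emph{Case 2: Agents 1 and 2 have nonparallel velocities, and all others are inactive.} Then agents 1 and 2 are active, and $z_1+z_2$ is parallel to $P_0$. After rotating and relabeling, $\theta_{10}=-\alpha$ and $\theta_{20}=\alpha$ with $0<\alpha<\pi/2$, and all other headings are $0$ or $\pi$. The additional hypothesis fails here. We show that only $0$, $\pm\alpha$ and $\pi$ can be missing from $\mathcal R_-$.

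The pairs $(1,k)$ and $(2,k)$ are usable for all $k\ge3$. Since $Co(S)=\mathbb C$, some agent starts at $\pi$, so $\mathcal R_-$ contains $(\alpha,\pi)$ and $(-\pi,-\alpha)$. If some agent starts at $0$, it contains $(-\alpha,0)$ and $(0,\alpha)$ as well.

It remains to reach the last two arcs when $\theta_{k0}=\pi$ for all $k\ge3$. Give these agents the gain $-1$, so that they keep a common heading $\theta_3$. Use \eqref{slow} with a compact interval $J$ inside $(0,\frac12)$ or $(\frac12,1)$. By Lemma~\ref{lem:slow}, it suffices to verify \eqref{capture}. Put
\[
\sigma=\tfrac12(\theta_2-\theta_1),\qquad\psi=\theta_3-\pi-\tfrac12(\theta_1+\theta_2).
\]
Then $\sigma(0)=\alpha$, $\psi(0)=0$, and
\[
\dot\psi=2\cos\sigma\sin\psi+\epsilon\chi,\qquad\chi=-\tfrac12\big(\tau f_1+(1-\tau)f_2\big).
\]
Here $\chi$ is a bounded continuous function of $(\sigma,\psi,\tau)$. At the initial state, $f_2=-f_1\ne0$, so $\chi=(\frac12-\tau)f_1$ has a fixed nonzero sign on $J$. We may take it to be positive, since otherwise the argument applies to $-\psi$ and $-\chi$. Choose $\eta\in(0,\pi/2)$ such that $\chi\ge\eta$ whenever $|\sigma-\alpha|\le\eta$, $|\psi|\le\eta$ and $\tau\in J$.

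For $t\le\epsilon^{-1/2}$, we have $\sigma=\alpha+O(\epsilon^{1/2})$. Hence there is $c>0$, independent of $\tau$ and of small $\epsilon$, such that on this time interval
\[
\dot\psi\ge c(\psi+\epsilon)\qquad\text{whenever }0\le\psi\le\pi/2 .
\]
For $\psi\le\eta$, this follows from $\chi\ge\eta$. For $\psi\ge\eta$, the term $2\cos\sigma\sin\psi$ dominates. So $\psi$ reaches $\pi/2$ at a time $T=O(\log(1/\epsilon))<\epsilon^{-1/2}$. At that time, $|P|^2=(N-2)^2+4\cos^2\sigma>(N-2)^2$, $|y_2|=2\sigma<\pi$ and $|y_3|\le2\pi$. This is \eqref{capture}.
\end{IEEEproof}

\begin{remark}
Exceptional directions do occur in Theorem~\ref{thm:neg}(ii). Take $N=3$, $\bt(0)=(0,5\pi/6,7\pi/6)^T$ and any negative gains. Consider the gaps $\beta_1=\theta_3-\theta_2$, $\beta_2=\theta_1+2\pi-\theta_3$ and $\beta_3=\theta_2-\theta_1$. While $\beta_2,\beta_3<\pi$ and $\beta_1<\pi/2$, both $\beta_2$ and $\beta_3$ exceed $\pi-\beta_1$. Then $f_2=\sin\beta_1-\sin\beta_3>0$ and $f_3=\sin\beta_2-\sin\beta_1<0$, so $\beta_1$ decreases. A solution that synchronizes must therefore reach $\beta_2=\pi$ or $\beta_3=\pi$.

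If $\beta_2=\pi$ occurs first, then $(\theta_1,\theta_2,\theta_3)$ is a non-equilibrium state of spread $\pi$. By the proof of part (i), all $m_k$ vanish, and $\theta_c\in(0,7\pi/6)$. Otherwise the same reasoning, applied to $(\theta_1+2\pi,\theta_2,\theta_3)$, gives a direction in $(5\pi/6,2\pi)$. Thus $0\notin\mathcal R_-$, although $Co(S)=\mathbb C$.
\end{remark}

\section{Bounded Control Input}
Limiting the turn rate through the size of the gains, as proposed in \cite{JG}, costs no reachable direction.

\begin{cor}
Let $u_{\max}>|\omega_0|$. Every direction in $\mathcal R$ can be reached with admissible gains such that $|u_k|\le u_{\max}$ for all agents and all times. The same holds for $\mathcal R_-$ with negative gains.
\end{cor}
\begin{IEEEproof}
Multiplying all gains by $c>0$ preserves their signs and admissibility. In the rotating frame it only rescales time, so $\theta_c$ is unchanged. Since $|u_k|\le|\omega_0|+c|K_k|(N-1)$, a small enough $c$ meets the bound.
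\end{IEEEproof}

\section{Conclusions}
With one gain of reversed sign, every direction is reachable from every non-equilibrium state under all-to-all communication, and from every unsynchronized state in an open half circle on any connected graph. On graphs with the strict saddle property, the gain of a single agent suffices to reach a prescribed direction from almost every state. For negative gains and all-to-all communication, the reachable set from a non-equilibrium state has been determined up to at most four directions.

Some questions remain. We have not shown that ``almost every direction'' in Theorem~\ref{thm:single}(i) can be replaced by ``every direction'', nor that the number four in Theorem~\ref{thm:neg} is optimal. Outside the half circle, our proofs establish that suitable gains exist, but give no bound on the convergence time.

\end{document}
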